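# On the Size of Branch-and-Cut Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook, Coullard and Turán showed that $n^{O(n)}$ Gomory-Chvátal cuts suffice to refute any rational polytope in $\mathbb{R}^n$ without integer points. We prove that this bound is optimal up to the constant in the exponent, even in the presence of branching. There are integer-empty simplices, given by $n+1$ inequalities with $O(n^2)$-bit coefficients, for which every branch-and-bound proof with arbitrary split disjunctions has $n^{\Omega(n)}$ leaves. The bound persists if the proof may also add any cut that follows from the integrality of at most $\delta n$ integer linear forms, or enumerate the values of that many forms. Here $\delta>0$ is an absolute constant, coefficients are unrestricted, and no new variables may be introduced. Thus Gomory-Chvátal cuts, split cuts, lattice-free cuts in up to $\delta n$ dimensions, and hyperplane branching all have worst-case proof size $n^{\Theta(n)}$, alone or in combination.

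*Key words and phrases.* Integer programming, proof complexity, branch-and-cut, cutting planes, lattice-free cuts, geometry of numbers.

*Mathematics subject classification.* Primary: 90C10; secondary: 90C57, 68Q17, 52C07

## 1 Introduction.

A branch-and-cut algorithm certifies that a polytope $P\subseteq\mathbb{R}^n$ has no integer point by adding valid inequalities and distinguishing cases until every case is linearly infeasible. The size of the smallest such proof bounds the running time from below, however well cuts and disjunctions are selected. Building on Lenstra [1983], Cook et al. [1987] showed that $n^{O(n)}$ Gomory-Chvátal cuts always suffice. To our knowledge, all lower bounds for cutting planes, or for branching on general split disjunctions, stop at $2^{O(n)}$. There are two obstacles. Polytopes in the 0/1-cube have proofs with $2^n$ leaves. Arguments that count indispensable inequalities cannot do better outside the cube, because every integer-infeasible system has an infeasible subsystem of at most $2^n$ inequalities (Doignon [1973]). The gap matters because Reis and Rothvoss [2023] solve integer programs in time $(\log n)^{O(n)}$, up to a polynomial in the input length. One would like to know whether some form of branch-and-cut can do the same.

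Pokutta and Schulz [2013] proposed to treat such questions for whole classes of procedures at once. They showed that, in the cube, all *admissible* cutting-plane procedures have the same worst-case rank on integer-empty polytopes, up to a logarithmic factor. Their class includes lattice-free cuts of fixed dimension. Their proof counts the 0/1 points that violate each inequality, so it too is confined to the scale $2^n$.

We obtain a universal result of this kind for proof size and general integer variables. We classify proofs by their *dimension*, the number of integer linear forms whose integrality may be used in one step (Definition 2.2). We then exhibit random integer-empty simplices of polynomial encoding length for which, with high probability, every proof of dimension at most $\delta n$ has at least $n^{\delta n}$ nodes (Theorem 7.3). Here $\delta>0$ is an absolute constant. Cuts can be reused freely, and there is no bound on coefficients or depth. The proof has to stay in the original variables. It follows that the bound of Cook et al. is tight up to the constant in the exponent, and that no algorithm producing such proofs can match Reis and Rothvoss. The simplices are one application of a general criterion: a convex body is hard if all its lattice projections of moderate rank have small density (Theorem 6.3).

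Earlier lower bounds are of several kinds. Chvátal et al. [1989] proved exponential bounds for Gomory-Chvátal proofs of systems with exponentially many inequalities. Branching on general split disjunctions is known in proof complexity as Stabbing Planes (Beame et al. [2018]). Dadush and Tiwari [2020] proved a bound of $2^n/n$ for it, Dey et al. [2023] sharpened and extended this, and Basu et al. [2021] derived such bounds from Helly numbers. For 0/1 systems of polynomial size, interpolation gives bounds of the form $2^{n^{\Omega(1)}}$ for cutting planes (Pudlák [1997]) and for branching (Gläser and Pfetsch [2024]; see also Fleming et al. [2021]). Rank behaves differently: it can be linear for generalized split cuts (Dash and Dubey [2021]), but the split rank of a pure integer program is polynomial in the input length (Bhardwaj and Narayanan [2026]). Superexponential behavior was known for enumeration along a fixed lattice basis. Hanrot and Stehlé [2008] proved it for Kannan's algorithm, and Gama et al. [2010] related it heuristically to determinants of sublattices. We use the same lattice invariant, but have to handle adaptive proofs.

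Our argument replaces violating integer points by *witnesses*. These are convex sets that contain an integer point in every lattice projection of moderate rank, in a robust sense. The main step is a dichotomy (Theorem 5.1). Either a halfspace contains a witness of substantial weight, or we can discard a small part of the ambient body, keeping it convex, so that the halfspace contains no witness even of very small weight. Restoring density is an idea from lifting theorems (Göös et al. [2017]). Discarding a small error set for each line of a proof comes from Haken and Cook [1999] and Garg et al. [2018]. We combine these with the geometry of caps and Macbeath regions (Bárány and Larman [1988]) and with the subspace flatness theorem of Reis and Rothvoss [2023].

Section 2 defines the proof systems and reduces them to pure branching. Section 3 collects geometric tools. Witnesses are introduced in Section 4, and the dichotomy is proved in Section 5. Section 6 contains the general lower bound, which is applied to random simplices in Section 7.

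## 2 Branch-and-Cut Proof Systems.

**Definition 2.1.** *A* branching proof *for a compact convex set $P\subseteq\mathbb{R}^n$ is a finite binary tree with the following properties. The two edges leaving an inner node carry halfspaces $\{cx\le\beta\}$ and $\{cx\ge\beta+1\}$, where $c\in\mathbb{Z}^n\setminus\{0\}$ and $\beta\in\mathbb{Z}$. For each leaf, no point of $P$ lies in all halfspaces on the path to that leaf.*

A branching proof for $P$ is also one for every compact convex subset of $P$.

**Definition 2.2.** *Let $t\ge1$. A* branch-and-cut proof of dimension $t$ *for a rational polytope $P$ is a finite rooted tree whose nodes $u$ carry rational polytopes $P_u$, with $P$ at the root. Every node is of one of four kinds, where $L\in\mathbb{Z}^{t\times n}$ may depend on the node.*

1. ***Infeasible node:*** *$P_u=\emptyset$, and $u$ has no children.*
2. ***Split:*** *The children carry $P_u\cap\{cx\le\beta\}$ and $P_u\cap\{cx\ge\beta+1\}$, with $c$ and $\beta$ integral.*
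3. ***Cut:*** *The only child carries $P_u\cap\{cx\le\beta\}$, for a rational inequality that is valid for $\{x\in P_u: Lx\in\mathbb{Z}^t\}$.*
4. ***Enumeration:*** *There is one child, carrying $P_u\cap\{Lx=z\}$, for each $z\in L(P_u)\cap\mathbb{Z}^t$.*

**Gomory-Chvátal cuts and split cuts.** These have dimension one. A pure cutting-plane proof is a path along which all earlier cuts remain available, so its derivations need not be tree-like.

**Lattice-free cuts.** A cut obtained by removing the interior of the preimage under $L$ of a lattice-free set in $\mathbb{R}^t$ has dimension $t$. This covers $t$-row intersection cuts and $t$-branch split cuts.

**Lattice enumeration.** Branching on the lattice hyperplanes in a chosen direction, as in Lenstra [1983], is enumeration of dimension one. Reis and Rothvoss [2023] enumerate in projections whose dimension can be as large as $n$.

The upper bound mentioned in the introduction reads as follows.

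**Theorem 2.3** (Cook et al. [1987]). *Every rational polytope in $\mathbb{R}^d$ without integer points can be refuted by $(2d)^{O(d)}$ Gomory-Chvátal cuts.*

A Gomory-Chvátal cut is a split with one empty side. Hence these polytopes have branching proofs with at most $(2d)^{c_0d}$ leaves, for an absolute constant $c_0$.

**Lemma 2.4.** *A branch-and-cut proof of dimension $t$ with $S$ nodes yields a branching proof with at most $(2t+2)(2t)^{c_0t}S$ leaves.*

*Proof.* Call a rational polytope *easy* if its image under some $L\in\mathbb{Z}^{t\times n}$ has no integer point. Pulling back a branching proof for the image refutes it with at most $(2t)^{c_0t}$ leaves. Splits with zero normal vector can be deleted.

At a cut node, scale $c$ and $\beta$ to integers and branch on them. The side $cx\ge\beta+1$ is easy.

At an enumeration node with $N$ children, choose an integer linear form $\lambda$ that is injective on $L(P_u)\cap\mathbb{Z}^t$. Use splits to isolate the $N$ hyperplanes $\lambda Lx=\lambda z$. The $N+1$ remaining pieces are easy. On each hyperplane, $2t$ further splits enforce $Lx=z$, and their other sides are easy.

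No subtree is duplicated. Including the infeasible nodes, at most $(2t+2)S$ easy polytopes arise. □

## 3 Projections and Deep Points.

An *integral flat* $F$ is the affine hull of a nonempty subset of $\mathbb{Z}^n$. *Lattice coordinates* on $F$ are affine coordinates that identify $F\cap\mathbb{Z}^n$ with $\mathbb{Z}^{\dim F}$. Volumes in $F$ and in its translates are always measured in such coordinates. A *body* in $F$ is a compact convex subset of positive volume.

A *projection* $\pi:F\to\mathbb{R}^j$ of *rank* $j$ is the map given by the first $j$ of some lattice coordinates. Its fibers over integer points are integral flats, and the other fibers are translates of these. A projection $\rho$ of an integral fiber extends to $F$ so that $(\pi,\rho)$ is again a projection. We regard $\mathbb{R}^0$ as a point of measure one. For a compact convex set $C\subseteq F$, put
$$v_{C,\pi}(y):=\operatorname{vol}\big(C\cap\pi^{-1}(y)\big).$$
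This function is upper semicontinuous and, by the Brunn-Minkowski inequality, log-concave. Its integral is $\operatorname{vol}C$. We write $v^*$ for the maximum of a function $v$.

Fix an integer $k$ with $1\le k<n$. A projection of $F$ of rank $j$ is *eligible* if $j\ge1$ and $\operatorname{codim}F+j\le k$.

**Definition 3.1.** *A body $C$ in $F$ is* $w$-spread *if $v^*_{C,\pi}\le w^{-j}\operatorname{vol}C$ for every eligible projection $\pi$, where $j$ is its rank. A body $Y\subseteq\mathbb{R}^j$ is* wide *if every translate of $\frac12Y$ contains an integer point.*

Both notions are invariant under translation, so the first also applies in translates of $F$. We use the subspace flatness theorem in the following form.

**Theorem 3.2** (Reis and Rothvoss [2023]). *There is a number $\kappa=\kappa(n)=O(\log^3(2n))$, $\kappa\ge1$, with the following property. A body $Y\subseteq\mathbb{R}^j$, $1\le j\le n$, is wide if $\operatorname{vol}\rho(Y)\ge\kappa^i$ for all $i\geq 1$ and all projections $\rho$ of $\mathbb{R}^j$ of rank $i$.*

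The next lemma is standard. A sharper form of its second part is in Aliev et al. [2017].

**Lemma 3.3.** *Let $Y\subseteq\mathbb{R}^j$ be a nonempty compact convex set with $N$ integer points.*

1. *If $Y$ is wide, then $2^{-j}\operatorname{vol}Y\le N\le2^j\operatorname{vol}Y$.*
2. *At most $2^j(N+1)$ closed halfspaces disjoint from $Y$ suffice to cover $\mathbb{Z}^j\setminus Y$.*

*Proof.* (1) The set $\frac12Y$ contains a measurable fundamental domain $E$ of $\mathbb{Z}^j$. For $z\in Y\cap\mathbb{Z}^j$, the sets $z+E$ are disjoint and lie in $\frac32Y$, while the sets $z-E$ cover $\frac12Y$.

(2) Since $Y$ is compact, some finite family of such halfspaces covers $\mathbb{Z}^j\setminus Y$. Take a real linear form that is injective on $\mathbb{Z}^j$. Its values at the $N$ points distribute $\mathbb{Z}^j\setminus Y$ over $N+1$ open slabs, some of them unbounded. Each slab, together with the complements of the halfspaces, forms a finite family of convex sets without a common integer point. By Doignon [1973], at most $2^j$ of these sets already have none. □

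Let $v$ be an upper semicontinuous log-concave function on $\mathbb{R}^j$ with compact support and integral $V>0$. If $y^*$ maximizes $v$, then $v((y+y^*)/2)\ge\sqrt{v(y)v^*}$. Integrating this gives the right-hand inequality in
$$V\le\sqrt{v^*}\int\sqrt v\le2^jV, \tag{1}$$
and the left-hand one is trivial. Consequently, for all $\theta\ge0$,
$$\int\min(v,\theta^2v^*)\le\theta\,2^jV. \tag{2}$$

For a body $C$, a projection $\pi$ of rank $j\ge1$, and $0<\epsilon\le1$, define
$$Y_\epsilon(C,\pi):=\{y: v_{C,\pi}(y)\ge16^{-j}\epsilon^2v^*_{C,\pi}\}.$$
By (2), this body carries at least half the mass of $v_{C,\pi}$. Hence every projection $\rho$ of $\mathbb{R}^j$ satisfies
$$\operatorname{vol}\rho\big(Y_\epsilon(C,\pi)\big)\ge\frac{\operatorname{vol}C}{2\,v^*_{C,\rho\circ\pi}}. \tag{3}$$

**Lemma 3.4.** *If $C$ is $4\kappa$-spread and $\pi$ is eligible, then $\frac12Y_1(C,\pi)$ is wide, and hence so is $Y_1(C,\pi)$.*

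*Proof.* By (3), each projection of rank $i\geq 1$ of $\frac12Y_1(C,\pi)$ has volume at least $2^{-i-1}(4\kappa)^i\ge\kappa^i$. Apply Theorem 3.2. □

The *depth* of a point with respect to a probability measure is the infimum of the measures of the closed halfspaces containing it. For the rest of this section, let $K$ be a body in $F$, equipped with the uniform probability measure. For $0<\eta\le1/e$, let $D_\eta$ be the set of points of depth at least $\eta$. It is a compact convex subset of $K$. It is nonempty because the centroid of a body has depth at least $1/e$ (Grünbaum [1960]).

**Lemma 3.5.** *Let $0<\eta\le 1/e$.*

1. *Every compact convex subset of $F$ that misses $D_\eta$ lies in an open halfspace of $F$ of measure less than $e\eta$.*
2. *Let $\Phi:F\to\mathbb{R}^d$ be affine and onto. Every point of depth at least $e\eta$ for the image measure lies in $\Phi(D_\eta)$.*

*Proof.* If a closed halfspace $H$ has measure at least $e\eta$, then the centroid of $K\cap H$ lies in $D_\eta$. So closed halfspaces that miss $D_\eta$ have smaller measure. Both statements now follow by strict separation. □

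In the next two proofs we use a simple observation. If $\phi$ is log-concave, then any point $y$ lies in a closed halfspace on whose interior $\phi\le\phi(y)$. Indeed, $\{\phi>\phi(y)\}$ is convex and does not contain $y$.

**Lemma 3.6.** *Let $\Phi:F\to\mathbb{R}^d$ be affine and onto, $d\geq 1$, and let $y$ have depth at least $\eta$ for the image measure. Put $\gamma:=16^{-d-1}\eta^3$. There is a body $M=-M$ such that $y+M$ has measure at least $\gamma$ and all its points have depth at least $\gamma$.*

*Proof.* Let $v$ be the density of the image measure, $\theta:=2^{-d-1}\eta$, and $Y:=\{v\ge\theta^2v^*\}$. By (2), the complement of $Y$ has measure at most $\eta/2$. Every closed halfspace containing $y$ therefore meets $Y$ in volume at least $\eta/(2v^*)$.

The function $\phi(z):=\operatorname{vol}(Y\cap(2z-Y))$ is log-concave. Choose a closed halfspace $H\ni y$ with $\phi\le\phi(y)$ on its interior, and put $Z:=Y\cap H$. Averaging as in Stein [1956],
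$$\phi(y)\operatorname{vol}Z\ge\int_Z\operatorname{vol}\big(Z\cap(2z-Z)\big)\,dz=2^{-d}(\operatorname{vol}Z)^2.$$
Thus $M:=\frac12\big((Y-y)\cap(y-Y)\big)$ has volume at least $4^{-d}\eta/(2v^*)$.

For $z\in y+M$ we have $z+M\subseteq Y$. A closed halfspace containing $z$ contains half of the volume of $z+M$, and this half has measure at least $\frac12\theta^2v^*\operatorname{vol}M\ge\gamma$. Taking $z=y$ also gives the bound on the measure of $y+M$. □

**Lemma 3.7.** *Let $x\in D_\eta$, let $H\subseteq\mathbb{R}^n$ be a closed halfspace containing $x$, and let $\pi$ be a projection of $F$ of rank $j$, where $0\le j<\dim F$. Then*
$$v_{K\cap H,\pi}(\pi x)\ge4^{-j}\eta^2\,v^*_{K,\pi}.$$

*Proof.* Write $H=\{a\ge\alpha\}$ with $a$ linear. For $x'\in F$ put
$$\psi(x'):=\operatorname{vol}\{w\in K:\pi w=\pi x',\ a(w)\ge a(x')\},$$
where volume is taken in the fiber. By the Brunn-Minkowski inequality, $\psi$ is log-concave. Let $\mu:=\psi(x)$, so that $\mu\le v_{K\cap H,\pi}(\pi x)$.

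Some closed halfspace of $F$ containing $x$ has $\psi\le\mu$ on its interior. In any fiber, the points of $K$ with $\psi\le\mu$ form an upper tail for $a$ of volume at most $\mu$. By (2),
$$\eta\operatorname{vol}K\le\int\min(v_{K,\pi},\mu)\le2^j\sqrt{\mu/v^*_{K,\pi}}\,\operatorname{vol}K. \qquad\square$$

## 4 Witnesses.

Throughout Sections 4 to 6 we fix a number $W\ge(32\kappa)^{120}$ and a $W^2$-spread body $P$ in $\mathbb{R}^n$.

**Definition 4.1.** *A* witness *is a triple $(F,C,\epsilon)$, where $F$ is an integral flat of codimension at most $k$, $C\subseteq P$ is a body in $F$, and $0<\epsilon\le1$, such that $Y_\epsilon(C,\pi)$ is wide for every eligible projection $\pi$ of $F$. Its* weight *is*
$$(4W)^{\operatorname{codim}F}\,\epsilon\,\frac{\operatorname{vol}C}{\operatorname{vol}P}.$$
*The witness is* spread *if $\epsilon=1$ and $C$ is $W$-spread.*

Inclusions involving witnesses refer to their bodies. By Lemma 3.4, $(\mathbb{R}^n,P,1)$ is a spread witness of weight 1. Since $P$ is $W^2$-spread, a witness of codimension $r$ has weight at most
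$$(4/W)^r\le W^{-r/2}. \tag{4}$$

We first show that a witness can be moved into a fiber of any eligible projection.

**Lemma 4.2.** *Let $(F,C,\epsilon)$ be a witness of weight $\sigma$, and let $\pi$ be an eligible projection of rank $j$. There is a witness $(F',C\cap F',\epsilon')$, with $F'$ contained in a fiber of $\pi$, of weight at least*
$$\sigma\,W^j\,v^*_{C,\pi}/\operatorname{vol}C.$$

*Proof.* Consider the eligible projections $\pi'$ whose fibers lie in fibers of $\pi$ and whose rank $j'$ satisfies $W^{j'}v^*_{C,\pi'}\ge W^jv^*_{C,\pi}$. Choose one of largest rank. Let $y_0$ maximize $v_{C,\pi'}$, and let $C_0$ be the section of $C$ over $y_0$. Then $C_0$ is $W$-spread, since otherwise we could increase $j'$.

As $Y_\epsilon(C,\pi')$ is wide, it contains a point $y_1$ for which $z:=(y_0+y_1)/2$ is integral. Let $F'$ be the fiber over $z$, and let $C_1$ and $C'$ be the sections of $C$ over $y_1$ and $z$. Denote the volumes of $C_0,C_1,C'$ by $V_0,V_1,V'$. Then
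$$\tfrac12(C_0+C_1)\subseteq C'\qquad\text{and}\qquad V_1\ge16^{-j'}\epsilon^2V_0.$$
Put $\epsilon':=\sqrt{V_0V_1}/V'$, which lies in $(0,1]$. The weight is as claimed, because
$$(4W)^{j'}\epsilon'V'\ge\epsilon\,W^{j'}V_0\ge\epsilon\,W^jv^*_{C,\pi}.$$

It remains to check that $(F',C',\epsilon')$ is a witness. Let $\rho$ be an eligible projection of $F'$ of rank $i$, extended to $F$. Let $u_0,u_1,u$ be the fiber volume functions of $C_0,C_1,C'$ under $\rho$. They satisfy $u((s_0+s_1)/2)\ge\sqrt{u_0(s_0)u_1(s_1)}$ for all $s_0,s_1$. The Prékopa-Leindler inequality, applied to their square roots, gives
$$\int\sqrt u\ge\Big(\int\sqrt{u_0}\int\sqrt{u_1}\Big)^{1/2}.$$
Let $s_1$ maximize $u_1$, let $s_0\in Y_1(C_0,\rho)$ be arbitrary, and put $s:=(s_0+s_1)/2$. By (1),
$$2^iV'\sqrt{\frac{u(s)}{u^*}}\ \ge\ \sqrt{u(s)}\int\sqrt u\ \ge\ \Big(\sqrt{u_0(s_0)}\int\sqrt{u_0}\cdot\sqrt{u_1(s_1)}\int\sqrt{u_1}\Big)^{1/2}\ \ge\ \big(4^{-i}V_0V_1\big)^{1/2}.$$
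This says that $s\in Y_{\epsilon'}(C',\rho)$. Hence $Y_{\epsilon'}(C',\rho)$ contains a translate of $\frac12Y_1(C_0,\rho)$, which is wide by Lemma 3.4. □

**Corollary 4.3.**

1. *Every witness contains a spread witness of at least the same weight.*
2. *Let $(F,C,1)$ be a spread witness of weight $\sigma$. Let $C'\subseteq C$ be a body in $F$ with $\operatorname{vol}C'\ge\theta\operatorname{vol}C$, where $4\kappa/W\le\theta\le1$. Then $C'$ is $\theta W$-spread, and $(F,C',1)$ is a witness of weight at least $\theta\sigma$.*
3. *Let $(F,C,1)$ be a spread witness of weight at least $W^{-k/8}$, and let $g$ be an affine function with integer coefficients. Then $\{0<g<1\}$ contains at most a fraction $1/W$ of the volume of $C$.*

*Proof.* (1) While the body is not $W$-spread, apply Lemma 4.2 to a violating projection. The codimension increases and the weight does not decrease. At the end, Lemma 3.4 allows us to replace $\epsilon$ by 1.

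(2) Sections of $C'$ are no larger than those of $C$. So $C'$ is $\theta W$-spread, and Lemma 3.4 applies.

(3) If $g$ is constant on $F$, its value is an integer. Otherwise $g=a\pi+b$ on $F$, for integers $a\ne0$ and $b$ and a projection $\pi$ of rank one. By (4), $\operatorname{codim}F\le k/4$, so $\pi$ is eligible. □

Next we describe sets that cannot contain witnesses of appreciable weight.

**Definition 4.4.** *Let $G$ be an integral flat and $m\ge0$ an integer. A set $X\subseteq G$ is* $m$-thin in $G$ *if it is empty, or if $G$ has a projection $\pi$ of some rank $1\le i\le m$ with the following properties. The set $\pi(X)$ contains at most $(2\kappa)^i$ integer points, and for each such point $z$, the set $X\cap\pi^{-1}(z)$ is $(m-i)$-thin in $\pi^{-1}(z)$.*

*A set is* barren *if it contains no witness of weight at least $W^{-k/8}$.*

**Lemma 4.5.** *If $m\le k/4$, then every $m$-thin set is barren.*

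*Proof.* Since $(2\kappa)^{k/4}\le W^{k/8}$, it suffices to show that all witnesses in an $m$-thin set have weight less than $(2\kappa)^mW^{-k/4}$. Take a counterexample $X\subseteq G$ with $m$ minimal. By Corollary 4.3, $X$ contains a spread witness $(F,C,1)$ of weight $\sigma\ge(2\kappa)^mW^{-k/4}$. Then $F\subseteq G$, and $\operatorname{codim}F\le k/2$ by (4).

Let $\pi$ and $i$ be as in Definition 4.4. On $F$ we can write $\pi=\iota\circ\pi'$, where $\pi'$ is a projection of rank $j\le i$, and $\iota$ is affine and injective and maps integer points to integer points.

If $j=0$, the witness already lies in an integral fiber of $\pi$. Otherwise $\pi'$ is eligible. The body $\pi'(C)$ is wide and has at most $(2\kappa)^i$ integer points, so its volume is at most $2^j(2\kappa)^i$ by Lemma 3.3. Hence $v^*_{C,\pi'}\ge2^{-j}(2\kappa)^{-i}\operatorname{vol}C$. Lemma 4.2 now gives a witness in an integral fiber of $\pi$ of weight at least $(2\kappa)^{-i}\sigma$.

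In both cases we obtain an $(m-i)$-thin counterexample, contradicting the choice of $m$. □

## 5 A Dichotomy for Halfspaces.

In the following theorem the weight lost in the first alternative is polynomially related to the volume lost in the second. No factor exponential in $n$ appears, which will allow us to apply it many times in succession.

**Theorem 5.1.** *Let $F$ be an integral flat of codimension at most $k$, and let $K\subseteq P$ be a $(W/2)$-spread body in $F$. Let $\sigma$ be the weight of the witness $(F,K,1)$. For every closed halfspace $H\subseteq\mathbb{R}^n$ and every integer $m\ge1$, at least one of the following holds.*

1. *$K\cap H$ contains a witness of weight at least $W^{-m}\sigma$.*
2. *There is a body $K'\subseteq K$ in $F$ with $\operatorname{vol}(K\setminus K')\le W^{-m/40}\operatorname{vol}K$ such that $K'\cap H$ is $m$-thin in $F$.*

*Proof.* Put $\eta:=W^{-m/20}$, so that $1/\eta\ge(32\kappa)^{6m}$. With depth taken in $K$, define
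$$A:=D_\eta\cap H,\qquad B:=D_{\eta^4}\cap H.$$
Note that $A\subseteq B$. If $A$ is empty, Lemma 3.5 lets us cut off all of $K\cap H$, and the second alternative holds. Assume from now on that $A\ne\emptyset$.

*Step 1: A tree of flats.* We build a tree of integral flats, each of which meets $A$, starting from the root $F$. At a node $G$, look for an eligible projection $\pi_G$ of rank $i\le m$ with
$$\operatorname{vol}\pi_G(B\cap G)<\kappa^i.$$
If there is none, call $G$ *terminal*. Otherwise choose one of smallest rank. The children of $G$ are the fibers over the integer points of $\pi_G(A\cap G)$.

There are at most $(2\kappa)^i$ children. To see this, enlarge $\pi_G(B\cap G)$ to a body of volume exactly $\kappa^i$. By the minimality of $i$ and Theorem 3.2, this body is wide, so Lemma 3.3 applies.

*Step 2: The tree is shallow.* Let $G$ be a node, or more generally any fiber of the projection at a node, provided that it meets $A$. Let $r$ be its codimension within $F$, and let $\Pi$ be a projection of $F$ having $G$ as a fiber. We claim that, if $r\le2m$, then
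$$v^*_{K,\Pi}\ge\eta^4(2\kappa)^{-r}\operatorname{vol}K. \tag{5}$$

This is trivial for $r=0$. Otherwise let $F=G_0\supset\dots\supset G_\ell=G$ be the chain leading to $G$, and let $i_h$ be the rank of $\pi_h:=\pi_{G_{h-1}}$. Choose lattice coordinates in which $\Pi$ consists of $\ell$ blocks, the $h$-th of which agrees with $\pi_h$ on $G_{h-1}$. Write $H=\{a\ge\alpha\}$. Put $\Phi:=\Pi$ if $a$ is constant on the fibers of $\Pi$, and $\Phi:=(\Pi,a)$ otherwise. In both cases $\Phi$ maps onto a space of dimension at most $2m+1$, and on $F$ the function $a$ is an affine function of $\Phi$.

Fix $x\in A\cap G$. Then $y:=\Phi x$ has depth at least $\eta$. Let $M$ be the body from Lemma 3.6. Since $16^{-2m-2}\eta^3\ge e\eta^4$, the set $y+M$ has measure at least $\eta^4$, and it lies in $\Phi(D_{\eta^4})$ by Lemma 3.5.

Let $M_h$ be the set of $h$-th blocks of those $u\in M$ whose first $h-1$ blocks vanish. For such $u$, the points $y\pm u$ have preimages $x^\pm\in D_{\eta^4}\cap G_{h-1}$. As $a(x^+)+a(x^-)=2a(x)$, one of them lies in $H$, and hence in $B$. So $M_h$ is covered by a translate of $\pi_h(B\cap G_{h-1})$ and the negative of that translate. It follows that $\operatorname{vol}M_h\le2\kappa^{i_h}$.

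Let $\bar M\subseteq\mathbb{R}^r$ be the image of $M$ in the first $r$ coordinates. Among parallel sections of a symmetric convex body, the central one is largest. Applying this one block at a time gives
$$\operatorname{vol}\bar M\le\prod_h\operatorname{vol}M_h\le(2\kappa)^r.$$
At least a fraction $\eta^4$ of $K$ is mapped by $\Pi$ into $\Pi x+\bar M$. This proves (5).

For $r\geq 1$ the projection $\Pi$ is eligible, so $v^*_{K,\Pi}\le(2/W)^r\operatorname{vol}K$. Together with (5) this gives $(W/4\kappa)^r\le W^{m/5}$, and therefore $r\le m$. Each step in the tree raises the codimension by at most $m$. By induction, every node has codimension $r\le m$ in $F$, and the projection at a nonterminal node has rank at most $m-r$.

*Step 3: A terminal node gives the first alternative.* Let $G$ be terminal, with $r$ and $\Pi$ as above. Put $C:=K\cap H\cap G$ and $\epsilon:=\eta^5$. Lemma 3.7 at a point of $A\cap G$, followed by (5), gives
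$$\operatorname{vol}C\ge4^{-r}\eta^2v^*_{K,\Pi}\ge\eta^7\operatorname{vol}K. \tag{6}$$
In particular, $C$ is a body in $G$. We show that $(G,C,\epsilon)$ is a witness.

Let $\pi$ be an eligible projection of $G$ of rank $j$. For $x\in B\cap G$, Lemma 3.7 applied to $(\Pi,\pi)$ yields
$$v_{C,\pi}(\pi x)\ge4^{-r-j}\eta^8\,v^*_{K,(\Pi,\pi)}\ge16^{-j}\epsilon^2\,v^*_{C,\pi}.$$
Thus $Y:=Y_\epsilon(C,\pi)$ contains $\pi(B\cap G)$. Let $\rho$ be a projection of $\mathbb{R}^j$ of rank $i\ge1$. If $i\le m$, then $\operatorname{vol}\rho(Y)\ge\kappa^i$ because $G$ is terminal. If $i>m$, then (3), (6) and the spreadness of $K$ give
$$\operatorname{vol}\rho(Y)\ge\tfrac12\eta^7(W/2)^i\ge\big(\sqrt W/4\big)^i\ge\kappa^i.$$
By Theorem 3.2, $Y$ is wide. Finally, by (6), the weight is at least $\eta^{12}\sigma\ge W^{-m}\sigma$.

*Step 4: Otherwise the second alternative holds.* Suppose that no node is terminal. Assign the number $(2\kappa)^{-r}$ to each node of codimension $r$ in $F$. The numbers of the children of a node sum to at most its own. Hence there are at most $(2\kappa)^r$ nodes of codimension $r$. Since $r<m$ for all nodes, there are at most $(2\kappa)^m$ in total.

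At each node $G$, apply Lemma 3.3(2) to $\pi_G(A\cap G)$. We obtain at most $2(4\kappa)^m$ halfspaces $E$. Each of the compact convex sets $K\cap H\cap\pi_G^{-1}(E)$ misses $D_\eta$, and so lies in an open halfspace of $F$ of measure less than $e\eta$. Remove all these open halfspaces from $K$, and call the result $K'$. The fraction removed is at most
$$2e(8\kappa^2)^m\eta\le\sqrt\eta=W^{-m/40}.$$
For every node $G$, all integer points of $\pi_G(K'\cap H\cap G)$ now correspond to children of $G$. Induction from the bottom of the tree shows that $K'\cap H\cap G$ is $(m-r)$-thin in $G$, where $r$ is the codimension of $G$ in $F$. At the root this is the second alternative. □

## 6 The Lower Bound.

Fix a branching proof for $P$ with $S$ leaves. Let $s(u)$ be the number of leaves in the subtree of a node $u$. If $u$ is not the root, let $H_u$ be the halfspace on the edge into $u$, and let $\bar u$ be the sibling of $u$.

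We say that a witness $(F,C,\epsilon)$ *reaches* $u$ if $C\cap H_{\bar w}$ is barren for every non-root node $w$ on the path from the root to $u$, including $u$ itself. The condition for $w$ holds in particular if $C\subseteq H_w$, but we do not require this inclusion. If a witness reaches $u$, then so does every witness that it contains.

**Lemma 6.1.** *A witness that reaches a leaf has weight less than $4SW^{-k/8}$.*

*Proof.* Suppose that its weight $\sigma$ is at least $4SW^{-k/8}$. Write the halfspaces on the path as $\{g_i\le0\}$, $1\le i\le h$, so that the opposite branches are $\{g_i\ge1\}$. We have $1\le h\le S$. No point of the compact convex set $P$ satisfies all inequalities $g_i\le0$. By separation, there are $\lambda_i\ge0$ and $\tau>0$ such that the functions $f_i:=\lambda_ig_i-\tau$ have nonnegative sum on $P$.

We maintain an index set $I$ and a spread witness, contained in the given one, on which $\sum_{i\in I}f_i\ge0$. Initially $I=\{1,\dots,h\}$. Divide $I$ into two parts whose sizes differ by at most one. For one of them, the partial sum is nonnegative on at least half of the body. Corollary 4.3 gives a spread witness for that part, with at least half the weight.

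After at most $\lceil\log_2h\rceil$ steps we have a spread witness of weight at least $\sigma/(2S)$ on which some $f_i$ is nonnegative. So $g_i>0$ on it. By Corollary 4.3(3) and (2), its intersection with $\{g_i\ge1\}$ is a witness of weight at least $\sigma/(4S)\ge W^{-k/8}$. This contradicts barrenness. □

The next lemma moves a witness down the tree. Splits with two large subtrees are rare enough to be handled by a union bound. All other splits are handled by Theorem 5.1.

**Lemma 6.2.** *Assume that $S^{45}\le W^{k/8-2}$. Let a witness of weight $\sigma\ge W^{-k/8}$ reach an inner node $u$. Then some proper descendant $u'$ of $u$ is reached by a witness of weight at least $\sigma\,(s(u')/s(u))^{44}$, or some leaf is reached by a witness of weight at least $\sigma/W$.*

*Proof.* We may assume that the witness is spread. Let $C$ be its body, and put $s:=s(u)$ and $N:=\sqrt W$. Call a node $w$ in the subtree of $u$ *large* if $s(w)>s/N$, and call it a *fork* if both its children are large. The large nodes form a tree rooted at $u$. It has fewer than $N$ maximal paths from $u$, and fewer than $N$ forks.

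By Corollary 4.3(3), the open slabs $\{\beta<cx<\beta+1\}$ of the forks together cover at most a fraction $N/W\le1/2$ of $C$. Every other point of $C$ selects a maximal path, by following at each fork the side on which it lies. Hence, for some maximal path, the halfspaces chosen at its forks retain at least a fraction $1/(2N)$ of $C$. By Corollary 4.3, this part of $C$ contains a spread witness $(F,K_0,1)$ of weight at least $\sigma/(2N)$.

If the path does not end in a leaf of the proof, extend it by one child. Its last node $z$ is then a leaf or is not large. Let $w_1,\dots,w_\ell$ be the nodes that branch off the path at non-forks, listed from the top. None of them is large, and $\sum_is(w_i)\le s$. Let $m_i$ be the least integer with $W^{m_i/40}\ge2s/s(w_i)$. Then
$$W^{m_i}\le W\big(2s/s(w_i)\big)^{40}\le W^2S^{45}\le W^{k/8}, \tag{7}$$
so $1\le m_i\le k/8$.

For $i=1,2,\dots$, apply Theorem 5.1 to $K_{i-1}$, $H_{w_i}$ and $m_i$. As long as the second alternative holds, let $K_i$ be the body it provides. By Lemma 4.5, $K_i\cap H_{w_i}$ is barren. Step $i$ removes at most a fraction $s(w_i)/(2s)$ of $K_0$. So $\operatorname{vol}K_i\ge\frac12\operatorname{vol}K_0$, and $K_i$ is $(W/2)$-spread, as the next application requires.

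Suppose that the process stops at step $i$ with the first alternative. The resulting witness lies in $K_{i-1}\cap H_{w_i}$, so it reaches $w_i$. By (7), and since $s/s(w_i)\ge N\ge2^{42}$, its weight is at least
$$\frac{\sigma}{4NW^{m_i}}\ge\frac{\sigma}{2^{42}N^3}\Big(\frac{s(w_i)}s\Big)^{40}\ge\sigma\Big(\frac{s(w_i)}s\Big)^{44}.$$

Otherwise $(F,K_\ell,1)$ reaches $z$ and has weight at least $\sigma/(4N)\ge\sigma/W$. If $z$ is not a leaf, then $s/s(z)\ge N$, and so $\sigma/W\ge\sigma(s(z)/s)^{44}$. □

We can now prove the general lower bound.

**Theorem 6.3.** *Let $1\le k<n$ and $W\ge(32\kappa)^{120}$, where $\kappa=O(\log^3(2n))$ is as in Theorem 3.2. Let $P\subseteq\mathbb{R}^n$ be a convex body. Suppose that, for every projection of $\mathbb{R}^n$ of rank $1\le j\le k$, the image of the uniform distribution on $P$ has density at most $W^{-2j}$. Then every branching proof for $P$ has at least $W^{k/360-1}$ leaves.*

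*Proof.* The hypothesis says that $P$ is $W^2$-spread. Suppose that a proof has $S$ leaves, with $S^{45}\le W^{k/8-2}$. The witness $(\mathbb{R}^n,P,1)$ reaches the root and has weight 1. Apply Lemma 6.2 repeatedly. At each inner node $u$ that we visit, the weight is at least $(s(u)/S)^{44}\ge W^{-k/8}$, so the lemma remains applicable.

We end with a witness of weight at least $S^{-44}/W$ that reaches a leaf. Lemma 6.1 gives $W^{k/8}<4WS^{45}\le4W^{k/8-1}$, which is false. Hence $S^{45}>W^{k/8-2}$, and the claim follows. □

## 7 Universal Lower Bounds for Random Simplices.

It remains to find spread bodies without integer points. Let $q$ be a prime with $4^{n^2}\le q\le2\cdot4^{n^2}$, and put $Q:=q^{1/n}$ and $U:=\lfloor q/(4Q)\rfloor$. Set $a_1:=1$, and choose $a_2,\dots,a_n,b_1,\dots,b_n$ independently and uniformly from $\{0,\dots,q-1\}$. For $x\in\mathbb{R}^n$ write
$$y_1:=x_1,\qquad y_i:=a_ix_1+qx_i\quad(2\le i\le n).$$
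We consider the simplex
$$T_n:=\Big\{x\in\mathbb{R}^n:\ y_i\ge b_i\text{ for all }i,\ \ \sum_i(y_i-b_i)\le nU\Big\}.$$
Its $n+1$ inequalities have integer coefficients with $O(n^2)$ bits. It contains the parallelepiped
$$R_n:=\{x\in\mathbb{R}^n:\ b_i\le y_i\le b_i+U\text{ for all }i\}.$$
The linear forms in $x$ with integer coefficients are exactly the forms $g\cdot y/q$ with $g$ in the lattice
$$\Gamma:=\{g\in\mathbb{Z}^n: g\cdot a\equiv0\pmod q\}.$$

For Haar-random lattices, estimates like the following are due to Thunder [1998] and Shapira and Weiss [2014]. We give a direct count, which keeps the encoding length under control. In this lemma, lengths, volumes and determinants are Euclidean.

**Lemma 7.1.** *With probability $1-o(1)$, every sublattice of $\Gamma$ of rank $1\le j\le n/2$ has determinant at least $(Qn^{1/5})^j$.*

*Proof.* Let $n$ be large, and let $c$ denote absolute constants. We use three facts.

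- The number of integer points in a set is at most the volume of its $\frac12\sqrt n$-neighborhood.
- The unit ball in dimension $d\in[n/2,n]$ has volume at most $(c/n)^{d/2}$.
- Any $j$ vectors that are linearly independent modulo $q$ all lie in $\Gamma$ with probability at most $2q^{-j}$. Indeed, $\Gamma$ has the same distribution as for a uniform $a\in\mathbb{Z}_q^n$ conditioned on $a_1\ne0$.

There are at most $(c/n)^{n/2}q$ integer vectors shorter than $Q$. So, with probability $1-o(1)$, no nonzero vector of $\Gamma$ is shorter than $Q$.

Suppose that this holds and that some sublattice of rank $j$ has determinant $\Delta<(Qn^{1/5})^j$. Take a Korkine-Zolotarev basis $g_1,\dots,g_j$ of it, with Gram-Schmidt lengths $\ell_1,\dots,\ell_j$. This means that the Gram-Schmidt coefficients are at most $1/2$ in absolute value, and that $\ell_i$ is the length of a shortest nonzero vector in the projection of the sublattice orthogonal to $g_1,\dots,g_{i-1}$. In particular $\ell_{i+1}\ge\ell_i/2$, so $\ell_i\ge2^{-n}Q\ge2\sqrt n$ for all $i$. Minkowski's theorem gives $\prod_{h>i}(\ell_i/\ell_h)\le n^{(j-i+1)/2}$. Therefore
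$$\prod_i\ell_i^{\,n+j-2i+1}=\Delta^n\prod_{i<h}\frac{\ell_i}{\ell_h}\le q^j\,n^{jn/5+j(j+1)/4}. \tag{8}$$
Moreover $\Delta<q$. Hence all $\ell_i$ are less than $q$. Some $j\times j$ minor of the basis is nonzero and at most $\Delta$ in absolute value, so the basis is independent modulo $q$.

We count the tuples of integer vectors with these properties. There are at most $(3n^2)^j$ choices of powers of two $p_i$ with $p_i\le\ell_i<2p_i$. Given these and $g_1,\dots,g_{i-1}$, the vector $g_i$ lies in the product of a box with sides $\ell_1,\dots,\ell_{i-1}$ and an $(n-i+1)$-dimensional ball of radius $2p_i$. The number of choices for $g_i$ is thus at most
$$c^n\,n^{-(n-i+1)/2}\,p_i^{\,n-i+1}\prod_{h<i}p_h.$$
Multiply over $i$ and use (8). The expected number of such tuples in $\Gamma$ is at most
$$2(3n^2)^j\,c^{jn}\,n^{-3jn/10+j^2/2}\le\big(c'n^{-1/20}\big)^{jn},$$
for an absolute constant $c'$, because $j\le n/2$. The sum over $j$ tends to zero. □

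**Lemma 7.2.** *Let $k=\lfloor n/2\rfloor$. With probability $1-o(1)$, the simplex $T_n$ has no integer point and $R_n$ is $n^{1/6}$-spread.*

*Proof.* The map $x\mapsto y$ sends $\mathbb{Z}^n$ to a sublattice of index $q^{n-1}$ that contains $q\mathbb{Z}^n$. For fixed $w\in\mathbb{Z}^n$, the point $b+w$ lies in this sublattice with probability $q^{1-n}$. For large $n$, the number of $w\ge0$ with $\sum_iw_i\le nU$ is
$$\binom{nU+n}n\le\big(e(U+1)\big)^n\le(3/4)^nq^{n-1}.$$
So $T_n$ contains an integer point with probability at most $(3/4)^n$.

Up to translation, a projection of rank $j$ is given by forms $g_1\cdot y/q,\dots,g_j\cdot y/q$, where the $g_i$ generate a sublattice of $\Gamma$ of rank $j$. Let $\Delta$ be its determinant. Sections of codimension $j$ of the unit cube have Euclidean volume at most $2^{j/2}$ (Ball [1989]). Hence the image of the uniform distribution on $R_n$ has density at most $2^{j/2}q^j/(U^j\Delta)$. In the event of Lemma 7.1, for $j\le k$ and large $n$, this is at most $(5\sqrt2\,n^{-1/5})^j\le n^{-j/6}$. □

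**Theorem 7.3.** *There is an absolute constant $\delta>0$ such that, with probability $1-o(1)$ as $n\to\infty$, the simplex $T_n$ has no integer point and the following hold.*

1. *Every branching proof for $T_n$ has at least $n^{n/9000}$ leaves.*
2. *Every branch-and-cut proof for $T_n$ of dimension at most $\delta n$ has at least $n^{\delta n}$ nodes.*

*Proof.* Take $k=\lfloor n/2\rfloor$ and $W=n^{1/12}$. For large $n$ we have $W\ge(32\kappa)^{120}$, and Lemma 7.2 shows that Theorem 6.3 applies to $R_n$. A branching proof for $T_n$ is also one for $R_n$, so it has at least $W^{k/360-1}\ge n^{n/9000}$ leaves.

For the second part, let $\delta:=1/(9000(c_0+2))$. If $t\le\delta n$ and $n$ is large, the factor in Lemma 2.4 is at most $n^{(c_0+1)\delta n}$. The first part then gives the claim. □

Theorem 2.3 supplies matching upper bounds for cuts and splits. For hyperplane enumeration, the flatness theorem gives polynomially many children at each of at most $n$ levels. We obtain:

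**Corollary 7.4.** *Consider a proof system whose proofs are branch-and-cut proofs of dimension at most $\delta n$. Suppose that it permits all Gomory-Chvátal cuts, or all splits, or all enumerations of dimension one. Then the worst-case size of a smallest proof, over all rational polytopes in $\mathbb{R}^n$ without integer points, is $n^{\Theta(n)}$.*

## 8 Conclusion.

For general integer programs, the worst-case proof size is $n^{\Theta(n)}$ across a wide range of systems. Adding arbitrary splits, and cuts and enumerations of dimension up to $\delta n$, to the Gomory-Chvátal procedure changes at most the constant in the exponent. Some bound on the dimension is necessary, since a single cut of dimension $n$ refutes every integer-empty polytope. The short verification axiom of Pokutta and Schulz [2013], which limits the number of inequalities used for one cut to a polynomial, cannot take its place: $T_n$ has only $n+1$ inequalities.

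The result is asymptotic, and we have not optimized the constants. It gives no bound for polytopes in the 0/1-cube. It also does not cover proofs that introduce new variables, merge different branches, or branch on overlapping disjunctions. It would be interesting to know whether any of these features, or some procedure with short verification, gives proofs of size $2^{O(n)}$ for all integer-empty polytopes.
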